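# A short proof by nested balls of local quadratic convergence of Levenberg–Marquardt methods for convexly constrained equations under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow, Yamashita and Fukushima proved that the constrained and the projected Levenberg–Marquardt methods, with parameter proportional to the squared residual, converge locally quadratically even if solutions are not isolated. They assume a local error bound, Lipschitz continuity and a linearization error of second order. These conditions are imposed at feasible points near a solution for the first method, and on a full neighbourhood for the second. We give one short proof for both methods, with the same assumptions and the same radius of convergence. Each iterate is surrounded by a ball whose radius is a fixed multiple of its distance to the solution set. These balls are nested, and this inclusion yields the localization of the iterates, their convergence to a solution and, with the classical one-step estimate, their rate.

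*Keywords:* Constrained equations; Levenberg–Marquardt method; Error bounds; Quadratic convergence; Nested balls

## 1. Introduction

This paper is about the local behaviour of Levenberg–Marquardt methods for the system

$$F(x)=0,\qquad x\in X. \tag{1}$$

Here $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F$ maps an open set $\mathcal O\supseteq X$ into $\mathbb R^m$. We allow $m\ne n$, and the solution set $X^*$ may have nonisolated points.

For $X=\mathbb R^n$, Yamashita and Fukushima [14] showed that a local error bound can take the place of a nonsingular Jacobian. Kanzow, Yamashita and Fukushima [9] extended this to (1) for two methods. One keeps the constraint in the subproblem, and the other projects an unconstrained step onto $X$. Under the conditions restated in Assumption 2.2 below, their main result says that both the distance to $X^*$ and the iterates converge locally quadratically. The proof passes through six lemmas for each method. Later work covers inexact subproblems [1], inexact projections [8] and other parameter rules [12]; see [7] for a survey.

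The shortest proofs known to us are those of the general frameworks of Fischer [6], Facchinei, Fischer and Herrich [4,5], and Fischer, Izmailov and Solodov [7]. They start from estimates for a single step and continue by summation. An induction adds up the earlier steps to keep the iterates near the reference solution. A second sum shows that the iterates form a Cauchy sequence. A passage to the limit then produces a solution and bounds the distance to it. Summation of steps also underlies [8] and the recent analysis of proximal Newton methods in [11].

We replace these stages by one inclusion. For a suitable constant $a$, let $K_k$ be the closed ball with centre $x^k$ and radius $2a\operatorname{dist}(x^k,X^*)$. We show that

$$K_0\supseteq K_1\supseteq K_2\supseteq\cdots.$$

Every ball contains a solution, so one solution lies in all of them. Up to the factor $2a$, it is a nearest solution to all iterates at once. Any rate for the distance to $X^*$ therefore passes to the iterates. The proof needs no series, no Cauchy sequence and no lower bound for the steps, and it treats both methods together.

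The ingredients have precedents. Our one-step estimate is the comparison with a nearest solution from [14,9], and we prove it in full. Deducing the rate of the iterates from a bound $\|x^k-\bar x\|=O(\operatorname{dist}(x^k,X^*))$ is the concluding step in [6,5]. Nested balls are familiar from Kantorovich's majorant technique (see [13] for that technique). The inequality behind our inclusion is of Caristi's type [3], whose connection with nested sets is discussed in [10]. Our contribution is to choose balls that make this device carry the whole passage from one step to the final theorem. We have not seen this done for (1).

Section 2 contains the methods, the assumptions and all proofs. Section 3 compares the outcome with the statements in [9].

Throughout, $\|\cdot\|$ is the Euclidean norm, $B_t(x)$ is the closed ball of radius $t\ge0$ about $x$, and $P_X$ is the projection onto $X$. We use two textbook facts. First, $\|P_X(y)-w\|\le\|y-w\|$ for all $y\in\mathbb R^n$ and $w\in X$. Second, a decreasing sequence of nonempty compact sets has a common point (Cantor's intersection theorem).

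## 2. Constrained and projected Levenberg–Marquardt methods

Section 2.1 puts the two methods into a common form. Section 2.2 proves that the balls are nested and obtains the rate for the distance function. The iterates are treated in Section 2.3, and Section 2.4 records a consequence for the globalized methods.

### 2.1. Algorithm and assumptions

Fix $Y=X$ for the constrained method and $Y=\mathbb R^n$ for the projected method. Given $x^k\in X$ and a matrix $H_k\in\mathbb R^{m\times n}$, put

$$\theta^k(d):=\|F(x^k)+H_kd\|^2+\mu_k\|d\|^2,\qquad \mu_k:=\mu\|F(x^k)\|^2 . \tag{2}$$

If $\mu>0$ and $F(x^k)\neq0$, then $\theta^k$ is strongly convex, so the subproblem

$$\min\ \theta^k(d)\quad\text{s.t.}\quad x^k+d\in Y \tag{3}$$

has exactly one solution.

**Algorithm 2.1** (Constrained or projected method).

- (S.0) Take $x^0\in X$ and $\mu>0$, and start with $k=0$.
- (S.1) Terminate if $x^k$ solves (1).
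- (S.2) Select $H_k$, and let $d^k$ solve (3).
- (S.3) Put $x^{k+1}:=P_X(x^k+d^k)$, increase $k$ by one, and return to (S.1).

For $Y=X$ the projection has no effect, and this is Algorithm 2.1 of [9]. For $Y=\mathbb R^n$ it is Algorithm 3.1 of [9]. If the method terminates, we continue the sequence by repeating its last element.

**Assumption 2.2.** There are a solution $x^*\in X^*$ and positive constants $\delta,c_1,c_2,L$ such that $D:=B_\delta(x^*)\cap Y$ lies in $\mathcal O$ and

$$c_1\operatorname{dist}(x,X^*)\le\|F(x)\|\qquad\forall x\in D, \tag{4}$$

$$\|F(x)-F(x^k)-H_k(x-x^k)\|\le c_2\|x-x^k\|^2\qquad\forall x\in D,\ \text{whenever }x^k\in D, \tag{5}$$

$$\|F(x)-F(y)\|\le L\|x-y\|\qquad\forall x,y\in D. \tag{6}$$

This is Assumption 2.2 of [9] when $Y=X$, and Assumption 3.2 of [9] when $Y=\mathbb R^n$. The second version is more restrictive, since it forces all zeros of $F$ near $x^*$ to be feasible; see [2]. We define

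$$a:=\sqrt{1+\frac{c_2^2}{\mu c_1^2}},\qquad b:=\frac{\sqrt{c_2^2+\mu L^2}+c_2a^2}{c_1},\qquad r:=\min\left\{\frac{\delta}{2(1+2a)},\frac1{2b}\right\}. \tag{7}$$

By (6), the set $S:=X^*\cap B_\delta(x^*)$ is compact. If $x\in X\cap B_{\delta/2}(x^*)$, then every point outside $B_\delta(x^*)$ is farther from $x$ than $x^*$ is. Hence $x$ has a nearest solution, which lies in $S$, and (4) and (6) give

$$c_1\operatorname{dist}(x,X^*)\le\|F(x)\|\le L\operatorname{dist}(x,X^*)\qquad\forall x\in X\cap B_{\delta/2}(x^*). \tag{8}$$

### 2.2. Local convergence of distance function

For a sequence $\{x^k\}$ produced by Algorithm 2.1, we write

$$\rho_k:=\operatorname{dist}(x^k,X^*),\qquad K_k:=B_{2a\rho_k}(x^k).$$

All the work is in the following lemma.

**Lemma 2.3.** *Suppose that Assumption 2.2 holds and $x^0\in X\cap B_r(x^*)$. Then $K_0\subseteq B_{\delta/2}(x^*)$, and for all $k\ge0$,*

$$\rho_{k+1}\le b\rho_k^2\le\tfrac12\rho_k\qquad\text{and}\qquad K_{k+1}\subseteq K_k. \tag{9}$$

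**Proof.** Since $\rho_0\le\|x^0-x^*\|\le r$, we have $K_0\subseteq B_{(1+2a)r}(x^*)\subseteq B_{\delta/2}(x^*)$. By induction, it suffices to derive (9) from $K_k\subseteq K_0$. This inclusion makes (8) applicable at $x^k$. Comparing the radii, it also gives $b\rho_k\le b\rho_0\le\frac12$. If $x^k$ is a solution, then (9) is trivial, so assume that it is not.

Let $z\in S$ be a solution nearest to $x^k$. The step $z-x^k$ is feasible for (3), and $F(z)=0$. Thus (5) yields

$$\|F(x^k)+H_kd^k\|^2+\mu_k\|d^k\|^2\le\theta^k(z-x^k)\le c_2^2\rho_k^4+\mu_k\rho_k^2 .$$

By (8), $\mu c_1^2\rho_k^2\le\mu_k\le\mu L^2\rho_k^2$. Bounding each term on the left separately, we get

$$\|d^k\|\le a\rho_k,\qquad \|F(x^k)+H_kd^k\|\le\sqrt{c_2^2+\mu L^2}\,\rho_k^2 .$$

In particular, $y:=x^k+d^k$ lies in $K_k\cap Y\subseteq D$. Hence (4) and (5) give

$$c_1\operatorname{dist}(y,X^*)\le\|F(y)\|\le\|F(x^k)+H_kd^k\|+c_2\|d^k\|^2\le c_1b\rho_k^2 .$$

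Passing from $y$ to $x^{k+1}=P_X(y)$ increases no distance to a point of $X$. Therefore $\rho_{k+1}\le b\rho_k^2\le\frac12\rho_k$ and $\|x^{k+1}-x^k\|\le a\rho_k$. It follows that

$$\|x^{k+1}-x^k\|+2a\rho_{k+1}\le 2a\rho_k,$$

so $K_{k+1}\subseteq K_k$ by the triangle inequality. □

The first part of (9) is already the result for the distance function.

**Theorem 2.4.** *Suppose that Assumption 2.2 holds and that Algorithm 2.1 starts at $x^0\in X\cap B_r(x^*)$, with $r$ from (7). Then $\operatorname{dist}(x^k,X^*)\to0$, and*

$$\operatorname{dist}(x^{k+1},X^*)\le b\operatorname{dist}(x^k,X^*)^2\qquad\text{for all }k\ge0.$$

### 2.3. Local convergence of iterates

The second part of (9) supplies the limit and transfers the rate to it.

**Theorem 2.5.** *Under the hypotheses of Theorem 2.4, the sequence $\{x^k\}$ converges to a solution $\bar x\in B_{\delta/2}(x^*)$ of (1), and*

$$\|x^{k+1}-\bar x\|\le2ab\,\|x^k-\bar x\|^2\qquad\text{for all }k\ge0.$$

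**Proof.** The compact sets $K_k\cap S$ decrease by Lemma 2.3. Each is nonempty, since it contains a solution nearest to $x^k$. Let $\bar x$ be a common point. Then $\bar x\in X^*\cap B_{\delta/2}(x^*)$, and for every $k$,

$$\rho_k\le\|x^k-\bar x\|\le2a\rho_k .$$

Hence $x^k\to\bar x$, and

$$\|x^{k+1}-\bar x\|\le2a\rho_{k+1}\le2ab\rho_k^2\le2ab\|x^k-\bar x\|^2. \qquad\square$$

This completes the proof of the main result of [9] for both methods.

### 2.4. Globalized method

The globalized methods of [9] fix $\gamma\in(0,1)$ and treat $x^+:=P_X(x^k+d^k)$ as a trial point. They accept it as $x^{k+1}$ if $\|F(x^+)\|\le\gamma\|F(x^k)\|$. Otherwise they take another feasible step, whose form does not matter here.

**Corollary 2.6.** *Suppose that a sequence generated in this way accumulates at a solution $x^*$ for which Assumption 2.2 holds. Then $x^k\to x^*$ and $\operatorname{dist}(x^k,X^*)\to0$, both quadratically.*

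**Proof.** After discarding finitely many iterates, we may assume that $\|x^0-x^*\|\le\min\{r,\gamma c_1/(Lb)\}$. Suppose that the trial points before iteration $k$ were accepted. Then $x^0,\dots,x^k,x^+$ are successive iterates of Algorithm 2.1, and the induction in Lemma 2.3 applies to them. Together with (8), it gives

$$\|F(x^+)\|\le Lb\rho_k^2\le Lb\rho_0\rho_k\le\gamma c_1\rho_k\le\gamma\|F(x^k)\|.$$

So every trial point is accepted, and Theorems 2.4 and 2.5 apply. The limit must be the accumulation point $x^*$. □

## 3. Final remarks

Nothing in the local theorems of [9] has been weakened. For $Y=X$, our constants $a$ and $b$ are $c_3$ and $c_5$ of that paper, and $r$ is the radius in its formula (15). Theorems 2.4 and 2.5 then contain its Theorems 2.6, 2.7 and 2.11. For $Y=\mathbb R^n$, read $(\varepsilon,\kappa_1,\kappa_2)$ for $(\delta,c_1,c_2)$. Then $a$, $b$ and $r$ become $\kappa_3$, $\kappa_5$ and the radius in its formula (24), and we obtain its Theorems 3.6, 3.7 and 3.11. Our estimate for the iterates holds from $k=0$ with the constant $2ab$, whereas the proof in [9] gives $8a^3b$ for large $k$.

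Corollary 2.6 is the local part of Theorem 2.13 in [9]. The other part of that theorem, on stationarity of accumulation points, is independent of the local analysis and is not treated here.

Compared with the frameworks [4–7], which cover more general iterations, the saving lies entirely in what follows the one-step estimate. The inclusion $K_k\subseteq K_0$ is the only induction hypothesis. It keeps the iterate, its nearest solution and the trial point in the region where the assumptions hold. The relation $\bar x\in K_k\cap S$ then says at once that $\bar x$ is a solution, that it is the limit, and how far away it is.
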